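# Quantum Lower Bound for Junta Testing under a Known Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the uniform distribution, $k$-juntas can be tested at constant distance with $O(\sqrt k)$ quantum queries. Belovs gave an $O(k)$-query tester for an arbitrary unknown distribution, and left open whether $\tilde O(\sqrt k)$ queries suffice. We show that they do not, even if the distribution is known. For an explicit distribution on $2^{k^{O(\log k)}}$ variables, testing at distance $1/3$ requires $\tilde\Omega(k^{2/3})$ quantum queries.

We also prove that $\tilde O(\sqrt{k/\varepsilon})$ queries suffice for every known $2k$-wise independent distribution.

The gap between $k^{2/3}$ and $k$ for known distributions is left open.

## 1 Introduction

A property tester only has to reject inputs that are far from the property, so its cost depends on how distance is measured. The distribution-free model departs from the uniform one in two ways at once. The distribution is hidden from the tester, and its coordinates may be arbitrarily correlated. We separate these two difficulties for quantum junta testing, and show that correlations alone make the problem polynomially harder.

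**Junta testing.** A Boolean function is a *$k$-junta* if at most $k$ of its variables affect its value. The distance between $f$ and $h$ with respect to a distribution $\mathcal D$ is $\Pr_{x\sim\mathcal D}[f(x)\ne h(x)]$. A tester must accept $k$-juntas and reject functions at distance at least $\varepsilon$ from all of them, each with probability at least $2/3$. One looks for query bounds that do not depend on the number $n$ of variables.

For uniform $\mathcal D$ and small constant $\varepsilon$, the classical complexity is $\Theta(k\log k)$ [12, 21]. The first quantum tester, due to Atıcı and Servedio [3], has complexity $O(k/\varepsilon)$. Ambainis et al. [1] reduced this to $O(\sqrt{k/\varepsilon}\log k)$, and Bun et al. [16] proved a lower bound of $\tilde\Omega(\sqrt k)$. Recently, Bao et al. [5] obtained the tight bound $\Theta(\sqrt{k/\varepsilon})$ for $n\ge 2k$ and $2^{-k/16}\le\varepsilon\le1/8$. The bound $\Omega(\sqrt k)$ was also proved by Kayal et al. [18].

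**Other distributions.** When $\mathcal D$ is unknown and can only be sampled, the classical upper bound is $\tilde O(k/\varepsilon)$, by Bshouty [14], improving on Liu et al. [19]. Thus, at constant $\varepsilon$, no distribution is classically harder than the uniform one by more than logarithmic factors.

Belovs [10] constructed a quantum distribution-free tester with complexity $O(k/\varepsilon)$, or $O(k/\sqrt\varepsilon)$ given a quantum sampler for $\mathcal D$. His paper ends with the possibility of a tester with complexity $\tilde O(\sqrt{k/\varepsilon})$. This would make the uniform distribution essentially the hardest one for quantum testers as well.

**Results.** We rule this out, even for a tester designed for one particular distribution.

**Theorem 1.** *For all sufficiently large $k$ and every $\ell\ge k$, there is an explicit distribution $\mathcal D$ on $\{0,1\}^n$, with $\log n=\ell^{O(\log k)}$, for which the following holds. Suppose a quantum algorithm, which may depend on $\mathcal D$, accepts every $k$-junta and rejects every function that is $1/3$-far from all $\ell$-juntas with respect to $\mathcal D$, each with probability at least $2/3$. Then it makes at least $k^{2/3}/\log^{11}k$ membership queries.*

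Ordinary junta testing is the case $\ell=k$. An algorithm that knows $\mathcal D$ can produce classical, conditional and quantum samples from it for free. It can also implement a quantum example oracle, or its inverse, with one membership query. Hence no form of access to $\mathcal D$ brings the bound of [10] down to $\tilde O(\sqrt{k/\varepsilon})$. Since our $n$ is very large, the theorem concerns bounds independent of $n$, as in [10].

The hard distribution has many short linear dependencies among its coordinates. Our second result shows that some dependence is necessary. Call $\mathcal D$ *$\tau$-wise independent* if every $\tau$ of its coordinates are uniformly distributed.

**Theorem 2.** *Let $k\ge2$ and $n\ge2k$, and let $\mathcal D$ be a known $2k$-wise independent distribution on $\{0,1\}^n$. Then $k$-juntas can be tested at distance $\varepsilon$ with respect to $\mathcal D$ using $O(\sqrt{k/\varepsilon}\log k)$ quantum membership queries.*

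In Section 5, we also show that $k^{1/4-\gamma}$-wise independence is not enough, for any constant $0<\gamma<1/4$.

The idea behind Theorem 1 is as follows. On the support of $\mathcal D$, a single random variable cannot be distinguished from a random function. The difficulty is to make queries outside the support useless. Our junta reads this variable through an error-correcting decoder, which can only be noticed on inputs where it is about to give up. We combine the decoder with a random disjunction of terms, so that its answer is irrelevant on all such inputs that the tester can find.

**Related Results.** To our knowledge, the best published lower bound on quantum membership queries, for any distribution, is the uniform one quoted above. The closest construction is the non-adaptive classical lower bound of Liu et al. [19]. It also lets a function follow random labels near the support and a junta elsewhere, but its support is random and hidden.

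Our distribution is the short code of Barak et al. [6], checked as in [2]. Random disjunctions of this kind go back to Talagrand [22]. Bounded independence was used against quantum testers by Buhrman et al. [15]. The analysis follows Zhandry's recording method [23]. The rank of a Fourier character was used as a progress measure in [4, 17], and noise operators were used for query lower bounds in [8].

## 2 Preliminaries

Logarithms are binary, and $[m]=\{1,\dots,m\}$. A *query* is the operator $|z\rangle\mapsto(-1)^{f(z)}|z\rangle$. Controlled queries are allowed. All our estimates are trivial when the control is off, so we omit it from the notation.

Let $\Omega=\Omega_1\times\dots\times\Omega_m$ be a finite product probability space, and let $\mathcal A$ be a Hilbert space with a fixed basis. We consider functions $\psi\colon\Omega\to\mathcal A$, with $\|\psi\|^2=\mathbb E_\omega\|\psi(\omega)\|^2$. An *event* may depend on both $\omega$ and the basis state. We identify it with its indicator and with the corresponding projector.

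Let $\Pi_i$ average over the $i$th coordinate, and put $\bar\Pi_i=I-\Pi_i$ and $N=\sum_i\bar\Pi_i$. A vector has *degree* at most $r$ if it lies in the span of the eigenspaces of $N$ with eigenvalues at most $r$. Such a vector is an orthogonal sum $\sum_{|S|\le r}\psi_S$, where $\psi_S$ depends only on the coordinates in $S$.

For an operator $T$, define $\|T\|_*=\|2^NT2^{-N}\|$. This norm is submultiplicative. If $\psi$ is a unit vector of degree at most $r$, then $\|2^NT\psi\|\le2^r\|T\|_*$. Therefore

$$T\psi\text{ is within }2^{-a}\|T\|_*\text{ of a vector of degree at most }r+a.\tag{1}$$

**Lemma 3.** *Let $H=H_1\cdots H_m$, where the event $H_i$ depends on $\omega$ only through $\omega_i$. If $\sum_i\Pr[\neg H_i]\le\mu$ for every basis state, then $\|H\|_*\le e^{2\mu}$.*

*Proof.* For a fixed basis state, the operator is a tensor product, so it suffices to consider one coordinate. Let $\pi=\Pr[\neg H_i]$, where we may assume $0<\pi<1$. The plane spanned by the functions $1$ and $H_i$ is invariant under the operators $H_i$ and $2^{\bar\Pi_i}$, and the latter is a scalar on its orthogonal complement. On the plane, $H_i$ projects onto a unit vector whose squared overlap with $1$ is $1-\pi$. After conjugation, its norm is $\sqrt{(1+3\pi)(1-3\pi/4)}\le e^{2\pi}$. ∎

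**Lemma 4.** *Suppose that, for every basis state, an event $H$ has probability at most $\theta$ conditioned on any values of any $r$ coordinates. Then $\|H\psi\|^2\le(m+1)^r\theta\|\psi\|^2$ for every $\psi$ of degree at most $r$.*

*Proof.* We have $\|H\psi_S\|^2\le\theta\|\psi_S\|^2$ for each of the at most $(m+1)^r$ sets $S$. Apply the triangle and Cauchy–Schwarz inequalities. ∎

When there are two groups of coordinates, we apply these notions to one group and absorb the other into $\mathcal A$.

## 3 The Construction

Throughout Sections 3 and 4, $k$ is sufficiently large. Let $\lambda$ be the smallest power of two that is at least $\log^2k$, and let $K$ be the largest power of two that is at most $k/\lambda^2$. Put

$$p=2^{-s}=\frac\lambda K,\qquad g=(1-p)^K,\qquad M=\lceil\lambda/g\rceil,\qquad Q=\lfloor K^{2/3}/\lambda^4\rfloor,$$

where the first equation defines $s$. Then

$$g^{-1}\le M\le e^{2\lambda},\qquad \lambda\le Mg\le2\lambda,\qquad Q\ge k^{2/3}/\log^{11}k.$$

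We write $\delta=e^{-10\lambda}$ and $\eta=e^{-\lambda/4}$. A quantity is *negligible* if it is at most $e^{-\Omega(\lambda)}$. It remains so after multiplication by a polynomial in $k$.

### The distribution

Let $U=\mathbb F_2^{2\ell}$ and $\Delta=\lceil\log k\rceil$. Let $\mathcal P$ be the space of functions $U\to\mathbb F_2$ of degree at most $\Delta$. The input variables are indexed by $\mathcal P$, so $\log n\le(2\ell+1)^\Delta$. For $u\in U$, define $x^u\in\{0,1\}^{\mathcal P}$ by $x^u_P=P(u)$. The distribution $\mathcal D$ is uniform on these strings.

Write $\hat u\in\mathcal P^*$ for the functional $P\mapsto P(u)$. The dual of the Reed–Muller code $\mathcal P$ has distance $2^{\Delta+1}$, so any fewer than $2k$ of these functionals are linearly independent. Let $\mathcal E$ consist of all $\hat u$ and all $\hat u+\hat u'$ with $u\ne u'$.

**Claim 5.** *A subspace of $\mathcal P^*$ of dimension $m\le k/2$ contains at most $k^2$ elements of $\mathcal E$.*

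*Proof.* It contains at most $m$ functionals $\hat u$. Join $u$ and $u'$ by an edge if it contains $\hat u+\hat u'$. The edges of a forest with $m+1$ edges would give linearly independent functionals. Hence the graph has at most $2m$ non-isolated vertices and at most $2m^2$ edges. ∎

A *check* consists of independent uniformly random polynomials $P,P',L,L'$ of degrees at most $\Delta,\Delta,1,\Delta-1$, respectively. For an input $z$ and $B\in\mathcal P$, write $z\langle B\rangle=z_P+z_{P+B}$. The check *passes* if

$$z\langle P'\rangle=z_{P'},\qquad z\langle1\rangle=1,\qquad z\langle LL'\rangle=z\langle L\rangle\, z\langle L'\rangle .$$

Let $\rho(z)$ be the probability that it fails. We call $z$

- *clean* if $\rho(z)\le1/100$;
- *borderline* if $1/100<\rho(z)\le1/50$;
- *remote* otherwise.

Note that $\rho(x^u)=0$.

**Claim 6.** *If $z$ is not remote, there is a unique $u=u(z)$ such that $z$ differs from $x^u$ in at most $n/50$ positions.*

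*Proof.* The first condition is the linearity test over $\mathbb F_2$. Its rejection probability is at least the relative distance to the nearest linear function [9]. So $z$ is within relative distance $\rho=\rho(z)$ of some $w\in\mathcal P^*$. For fixed $B$, we have $z\langle B\rangle=w(B)$ except with probability $2\rho$.

It follows that $w(1)=1$, and that the bilinear form $w(LL')+w(L)w(L')$ is non-zero with probability at most $7\rho<1/4$. A non-zero bilinear form is non-zero with probability at least $1/4$, so this one vanishes. By induction on the degree of a monomial, $w=\hat u$, where $u_i$ is the value of $w$ on the $i$th coordinate function. Uniqueness holds because distinct $x^u$ differ in $n/2$ positions. ∎

A *reader* is a list of $d$ independent checks, with $d$ odd. On input $z$, it *reads* $B$ as the majority of its $d$ values $z\langle B\rangle$. It is *calm* if at most $0.015d$ of its checks fail. By the Chernoff bound, we can choose $d=O(\lambda)$ so that, for every fixed $z$, each of the following statements fails with probability at most $\delta^2$.

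- **(R1)** If $z$ is not clean, some check fails.
- **(R2)** If $z$ is not remote, each $B$ in a given list of at most $k$ polynomials is read as $B(u(z))$.
- **(R3)** The reader is calm if $z$ is clean, and is not calm if $z$ is remote.

### The functions

We draw $K$ cells and $M$ terms, all independently.

*Cell* $i$ consists of a uniformly random tuple $A_i\in\mathcal P^s$ and a reader. If all its checks pass, its *output* $o_i(z)\in\{0,1\}^s$ is its reading of $A_i$. Otherwise $o_i(z)=\bot$. We write $A(u)=(A_1(u),\dots,A_K(u))$, a string of $K$ *blocks*.

The cell is *fooled* by $z$ if $o_i(z)\neq\bot$ and, in addition, either $z$ is not clean or $o_i(z)\ne A_i(u(z))$. For fixed $z$, this has probability at most $\delta^2$.

*Term* $t$ consists of a uniformly random string $c_t$ of $K$ blocks and a uniformly random sequence $S_t\in[K]^{2\lambda}$. Define the events

$$G_{t,u}:\quad A_i(u)\ne c_{t,i}\text{ for all }i;$$

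$$E_t(z):\quad o_i(z)\ne c_{t,i}\text{ for all }i,\text{ and }o_i(z)\ne\bot\text{ for all }i\text{ in }S_t .$$

Fix arbitrary values of the outputs and of $A(u)$. Suppose $a$ outputs equal $\bot$, and $\kappa$ outputs, including these, differ from the corresponding blocks of $A(u)$. Over the choice of the term, $\Pr[G_{t,u}]=g$, and

$$\Pr[E_t]=(1-a/K)^{2\lambda}g^{1-a/K}\le g,\tag{2}$$

$$\Pr[E_tG_{t,u}]=(1-a/K)^{2\lambda}(1-2p)^{\kappa-a}(1-p)^{K-\kappa+a}\le ge^{-p\kappa}.\tag{3}$$

In particular, (3) is at most $g\eta$ when $\kappa\ge K/4$.

For a labelling $b\colon U\to\{0,1\}$, define $f_b=\bigvee_tF_t$, where

$$F_t(z)=\begin{cases}E_t(z)\,(1-G_{t,u(z)}),&\text{if $z$ is not remote and }b(u(z))=0;\\ E_t(z),&\text{otherwise.}\end{cases}$$

**Claim 7.** *If $b$ is uniformly random, then, with probability $1-o(1)$, the function $f_b$ is $1/3$-far from all $\ell$-juntas with respect to $\mathcal D$.*

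*Proof.* We have $f_b(x^u)=b(u)\wedge\bigvee_tG_{t,u}$. The disjunction fails with probability $(1-g)^M\le e^{-\lambda}$. By Markov's inequality, with probability $1-o(1)$, we have $f_b(x^u)=b(u)$ for at least 99% of all $u$.

A fixed function on $U$ is within distance $0.4$ of $b$ with probability $e^{-\Omega(4^\ell)}$. There are at most $n^\ell2^{2^\ell}=e^{o(4^\ell)}$ different $\ell$-juntas, so the union bound applies. ∎

Now suppose $b\in\mathcal P$. Draw one more reader, and say that it *cancels* term $t$ on $z$ if it is calm, reads $b$ as $0$, and reads each $A_i$ as a block different from $c_{t,i}$. Let $h_b(z)$ be the disjunction of $E_t(z)$ over the terms that are not cancelled. All the readers together inspect $O(Ksd)=O(k/\log k)$ variables, so $h_b$ is a $k$-junta.

For any labelling $b$, call $z$ *critical* if it is borderline, $b(u(z))=0$, and $E_t(z)G_{t,u(z)}=1$ for some $t$.

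**Claim 8.** *Fix $b\in\mathcal P$, the cells, the terms, and a non-critical $z$. Then $h_b(z)\ne f_b(z)$ with probability at most $2\delta^2$ over the extra reader.*

*Proof.* Assume (R2) and (R3) hold. For clean or remote $z$, the two definitions coincide. For borderline $z$, the value $h_b(z)$ is either $f_b(z)$ or $\bigvee_tE_t(z)$. These are equal when $z$ is not critical. ∎

## 4 The Lower Bound

The main task is to show that critical inputs are hard to find.

**Proposition 9.** *Fix any labelling $b$ and any algorithm making $Q$ queries to $f_b$. If the query register is measured just before any one query, the outcome is critical with negligible probability, on average over the cells and terms. The bound is uniform in $b$ and in the algorithm.*

We defer all measurements and view the state of the algorithm as a function of the cells and terms, as in Section 2. It has a *cell degree* and a *term degree*. Both are initially zero, and neither increases between queries.

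### Growth of the degree

**Lemma 10.** *Before and after each query, the state is within $O(Q\delta)$ of a vector of term degree at most $K$ and cell degree at most $K/\lambda$.*

*Proof.* Let $X=\sum_tF_t(z)$, where $z$ is the content of the query register. A query is $2H-I$, where $H=\prod_t(1-F_t)$ is the event $X=0$. Put

$$q=30\lambda Q,\qquad m=\lambda^5Q,\qquad R=\lceil6\lambda\sqrt m\,\rceil.$$

Let $\psi$ be a unit vector of term degree at most $q$. We show that, up to an error $O(\delta)$, applying $H$ raises its term degree by at most $30\lambda$ and its cell degree by at most $40\lambda R$. The two degree projectors commute, so we may treat the two statements separately.

With respect to the terms, (2) and Lemma 3 give $\|H\|_*\le e^{4\lambda}$. The first statement follows from (1).

For the second, let $T_R$ be the Chebyshev polynomial, and set

$$\varphi(x)=T_R\Big(\frac{m+1-2x}{m-1}\Big)\Big/T_R\Big(\frac{m+1}{m-1}\Big)=\prod_{j=1}^R\Big(1-\frac x{x_j}\Big),\qquad x_j\in[1,m].$$

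The denominator is at least $e^{2R/\sqrt m}/2$, so $|\varphi|\le\delta$ on $[1,m]$. Also, $|\varphi|\le M^R$ on $[m,M]$.

Fix the cells and any $q\le m/2$ terms. By (2), the probability of $X>m$ is at most $(2\lambda)^{m/2}/(m/2)!\le4^{-m}$. Lemma 4 now gives

$$\|(H-\varphi(X))\psi\|\le\delta+M^R(M+1)^{q/2}2^{-m}\le2\delta,$$

because $\lambda(R+q)=o(m)$.

It remains to bound $\|\varphi(X)\|_*$ with respect to the cells. For fixed $z$ and fixed terms, both $E_t(z)$ and $E_t(z)G_{t,u(z)}$ (when defined) are products of events on individual cells. For $i$ outside $S_t$, the $i$th event can fail only if the cell is fooled or $A_i(u(z))=c_{t,i}$. Thus the failure probabilities sum to at most $2\lambda+K(p+\delta^2)\le4\lambda$. By Lemma 3, $\|F_t\|_*\le2e^{8\lambda}$, and so

$$\|\varphi(X)\|_*\le(1+2Me^{8\lambda})^R\le e^{11\lambda R}.$$

The second statement follows from (1).

Queries are unitary, so the errors add. After $Q$ queries, the degree bounds are $q\le K$ and $40\lambda RQ=O(\lambda^{9/2}Q^{3/2})\le K/\lambda$. ∎

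Let $\mathrm{Many}$ be the event that the queried input fools more than $K/4$ cells. Conditioned on any $K/\lambda$ cells, its probability is at most $2^K\delta^{K/4}$. By Lemmas 4 and 10, the state $\psi$ before any query satisfies

$$\|\mathrm{Many}\,\psi\|=O(Q\delta).\tag{4}$$

### Rank

List the $Ks$ polynomials of the cells as $A^1,\dots,A^{Ks}$. Functions of these polynomials have the orthonormal basis of characters

$$\chi_Y(A)=(-1)^{\sum_jY_j(A^j)},\qquad Y\in(\mathcal P^*)^{Ks}.$$

A vector has *rank* at most $r$ if it only involves characters with $\dim\operatorname{span}Y\le r$. Cell degree at most $r$ implies rank at most $sr$.

For $w\in\mathcal P^*$, let $w(A)$ be the string of $K$ blocks obtained by applying $w$ to every $A^j$. Let $\Lambda_w$ project onto the characters with $w\in\operatorname{span}Y$, and put $\bar\Lambda_w=I-\Lambda_w$. Let $\Lambda_{w,v}$ project onto those with $w\in\operatorname{span}Y+\{0,v\}$.

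We have $\Lambda_{w,v}\ge\Lambda_w$. Moreover, $\Lambda_{w,v}$ commutes with multiplication by any function of $v(A)$, since such a multiplication changes each $Y_j$ only by $0$ or $v$. As $Ks+1\le k/2$, Claim 5 gives

$$\sum_{w\in\mathcal E}\Lambda_w\le\sum_{w\in\mathcal E}\Lambda_{w,v}\le k^2I.\tag{5}$$

Call an event *thin in direction* $w\ne0$ if it depends on $A$ only through $w(A)$ and, once everything except $A$ is fixed, it implies one of the following for some fixed string $c$:

- $w(A)$ differs from $c$ in every block;
- $w(A)$ agrees with $c$ in more than $K/2$ blocks.

**Lemma 11.** *If $H$ is thin in direction $w$, and $\psi$ has rank at most $K/5$, then $\|H\bar\Lambda_w\psi\|\le\eta\|\psi\|$.*

*Proof.* Fix everything except $A$. Choose $B\in\mathcal P$ with $w(B)=1$, and write $A^j=A'^j+\alpha_jB$, where $A'^j\in\ker w$. Then $A'$ and $\alpha=w(A)$ are independent and uniform. We have $\chi_Y(A)=\chi_{Y'}(A')(-1)^{y\cdot\alpha}$, where $Y'$ is the restriction of $Y$ to $\ker w$, and $y_j=Y_j(B)$.

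Let $Z(Y')=\{\beta\in\mathbb F_2^{Ks}:\sum_j\beta_jY'_j=0\}$. For the characters in $\psi$, this subspace has codimension at most $K/5$. If $\beta\in Z(Y')$, then $\sum_j\beta_jY_j=(y\cdot\beta)w$. So $w\notin\operatorname{span}Y$ forces $y\cdot\beta=0$. Consequently,

$$\bar\Lambda_w\psi=\sum_{Y'}\chi_{Y'}(A')\,\psi_{Y'}(\alpha),$$

where $\psi_{Y'}$ is constant on each coset of $Z(Y')$. The summands remain orthogonal after multiplication by $H$. It therefore suffices to show that $H$ has density at most $\eta^2$ in every such coset.

In an affine subspace of codimension at most $K/5$, all but at most $K/5$ bits can be chosen freely. Thus at least $4K/5$ blocks are jointly uniform. The density is at most $(1-p)^{4K/5}$ in the first case of the definition, and at most $2^Kp^{3K/10}$ in the second. Both are at most $\eta^2$. ∎

A *linear query* is a unitary that, in some orthonormal basis of the workspace, multiplies each basis vector by a character of $v(A)$. The character and $v\in\mathcal P^*$ may depend on the basis vector. A linear query raises the rank by at most one. Adding one polynomial $A^j$ to a register is a linear query, and so is adding $A(u)$ for a stored $u$: take the Fourier basis of the target register.

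For the analysis, we implement each query to $f_b$ as follows, using ancillas initialised to zero.

> **Algorithm 1: one query on input $z$**
>
> 1. For $i=1,\dots,K$: load $A_i$ using $s$ linear queries. If cell $i$ is fooled by $z$, add $(1,o_i(z))$ to a register $\xi_i$. Unload $A_i$.
> 2. If $z$ is not remote, add $A(u(z))$ to a register $\omega$.
> 3. Apply $V=2\prod_t(1-\tilde F_t)-I$. Here $\tilde F_t$ is $F_t$ evaluated with $\omega$ in place of $A(u(z))$, and with the following outputs. If $\xi_i\ne0$, take the output stored in $\xi_i$. Otherwise, take $\omega_i$ if $z$ is clean and all checks of cell $i$ pass, and $\bot$ if not.
> 4. Undo Steps 2 and 1.

Only the linear queries involve $A$, and only $V$ involves the terms.

**Claim 12.** *Every intermediate state is within $O(K\delta)$ of the space $\mathcal W$ of vectors with term degree at most $K$ and rank at most $K/10$.*

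*Proof.* Every intermediate state is obtained by applying an initial part of Steps 1 and 2 to the state before or after a query. Lemma 10 applies to both of these states.

The $i$th iteration of Step 1 acts as a unitary $W_i$ that depends on cell $i$ only, and is the identity unless the cell is fooled. It does not raise the cell degree of $\bar\Pi_i\psi$, and $\|(W_i-I)\Pi_i\|\le2\delta$. So, between iterations, the cell degree remains at most $K/\lambda$, up to a total error $O(K\delta)$.

Any other state is at most $2s$ linear queries away from one of these. Its rank is therefore at most $sK/\lambda+2s\le K/10$, up to the same error. ∎

### Two progress measures

Let $C_{u,u'}$ be the event that $A(u)$ and $A(u')$ agree in more than $K/2$ blocks. It is thin in direction $\hat u+\hat u'$, while $G_{t,u}$ is thin in direction $\hat u$. Define seminorms $\Psi$ and $\Phi$ by

$$\Psi(\psi)^2=\sum_{\{u,u'\},\,u\ne u'}\|C_{u,u'}\Lambda_{\hat u+\hat u'}\psi\|^2,\qquad
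\Phi(\psi)^2=\sum_t\sum_{u:\,b(u)=0}\|G_{t,u}\Lambda_{\hat u}\bar\Pi_t\psi\|^2.$$

Informally, $\Psi$ measures whether the algorithm has found two points that many cells confuse. Similarly, $\Phi$ measures whether it has matched a term with a point labelled $0$.

**Lemma 13.** *Both $\Psi$ and $\Phi$ are negligible throughout the computation.*

*Proof.* Both start at zero. Operations involving neither $A$ nor the terms preserve them. There are $O(QKs)$ other operations, of two types.

*Linear queries.* By (5), both seminorms are at most $k\sqrt M\|\psi\|$. Since $k\sqrt M\cdot K\delta$ is negligible, Claim 12 lets us assume $\psi\in\mathcal W$.

Let $T$ be a linear query. Consider one component $\phi$ of the state in the basis that defines $T$, and let $v$ be the associated functional. Then

$$[\Lambda_w,T]=(T\bar\Lambda_w-\bar\Lambda_wT)\Lambda_{w,v}.$$

Let $H_w$ be an event that is thin in direction $w$ and does not involve the workspace. It commutes with $T$, so Lemma 11 gives

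$$\|H_w\Lambda_wT\phi-TH_w\Lambda_w\phi\|=\|H_w[\Lambda_w,T]\phi\|\le2\eta\|\Lambda_{w,v}\phi\|.$$

Sum the squares over $w$ and over the components, and use (5). This shows that $\Psi$ grows by at most $2k\eta$. The same argument applied to each $\bar\Pi_t\psi$ shows that $\Phi$ grows by at most $2k\eta\sqrt K$, because $\sum_t\|\bar\Pi_t\psi\|^2\le K$.

*The operator $V$.* It does not involve $A$, so it preserves $\Psi$. This already proves the statement for $\Psi$.

Let $\psi$ be the actual state before Step 3. As $V$ commutes with $G_{t,u}$ and $\Lambda_{\hat u}$, the square of the change in $\Phi$ is at most

$$\sum_t\sum_{u:\,b(u)=0}\|G_{t,u}[\Pi_t,V]\Lambda_{\hat u}\psi\|^2.\tag{6}$$

We have $[\Pi_t,V]=-2[\Pi_t,\tilde F_t]\prod_{t'\ne t}(1-\tilde F_{t'})$. The last product is a projector that commutes with $\Pi_t$, $\tilde F_t$ and $G_{t,u}$. Also, $\|G_{t,u}\Pi_t\tilde F_t\|\le g$ by (2). Hence, for any $\phi$,

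$$\|G_{t,u}[\Pi_t,V]\phi\|^2\le8g^2\|\phi\|^2+8\langle\phi,\theta_u\phi\rangle,$$

where $\theta_u$ is the probability of $G_{t,u}\tilde F_t$ over term $t$, viewed as a function of everything else.

We now read $\mathrm{Many}$ from the registers, as the event that more than $K/4$ of the $\xi_i$ are non-zero. It then commutes with $\Lambda_{\hat u}$, and (4) still holds. Let $J_u$ be the event that $z$ is clean, $\omega$ agrees with $A(u)$ in more than $K/2$ blocks, and $(u(z),\omega)\ne(u,A(u))$. This event is thin in direction $\hat u$. We claim that

$$\theta_u\le g\,(\eta+\mathrm{Many}+J_u).$$

We always have $\theta_u\le g$, so suppose that neither event holds. If $z$ is not clean, or if $\omega$ agrees with $A(u)$ in at most $K/2$ blocks, then at least $K/4$ outputs differ from $A(u)$, and (3) applies. In the remaining case, $u(z)=u$ and $\omega=A(u)$. Then $G_{t,u}\tilde F_t=0$, because $b(u)=0$. This proves the claim.

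Using $Mg\le2\lambda$, (4) and (5), we see that (6) is at most a negligible quantity plus

$$16\lambda\sum_u\|J_u\Lambda_{\hat u}\psi\|^2.\tag{7}$$

Write $\psi=\sum_z\psi_z$ according to the query register. Fix a clean $z$, and put $u'=u(z)$ and $\phi=\Lambda_{\hat u,\hat u'}\psi_z$. Then

$$\Lambda_{\hat u}\psi_z=\phi-\bar\Lambda_{\hat u}\phi.$$

The vector $\psi_z$ is supported on the event $\omega=A(u')$. So is $\phi$, since this event commutes with $\Lambda_{\hat u,\hat u'}$. If $u=u'$, it follows that $J_u\phi=0$.

If $u\ne u'$, it follows that $J_u\phi=C_{u,u'}\phi$. For $w=\hat u+\hat u'$, we have $\Lambda_{\hat u,\hat u'}=\Lambda_{w,\hat u'}$, and so $\phi=\Lambda_w\psi_z+\bar\Lambda_w\phi$. Altogether,

$$\|J_u\Lambda_{\hat u}\psi_z\|\le\|J_u\bar\Lambda_{\hat u}\phi\|+\|C_{u,u'}\bar\Lambda_w\phi\|+\|C_{u,u'}\Lambda_w\psi_z\|,$$

where the last two summands are absent if $u=u'$.

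Sum the squares over $u$ and $z$. By Lemma 11, Claim 12 and (5), the first two summands contribute $O(k^2(\eta+K\delta)^2)$. The third contributes $O(\Psi(\psi)^2)$. Thus (7) is negligible, and so is the change in $\Phi$. ∎

*Proof of Proposition 9.* Let $\psi=\sum_z\psi_z$ be the state before a query. The probability of a critical outcome is at most $\sum_{z,t}\|E_t(z)G_{t,u}\psi_z\|^2$, where $u=u(z)$ and $z$ ranges over the borderline inputs with $b(u)=0$. Decompose

$$\psi_z=\Pi_t\psi_z+\Lambda_{\hat u}\bar\Pi_t\psi_z+\bar\Lambda_{\hat u}\bar\Pi_t\psi_z.$$

At the cost of a factor of 3, we may bound the three contributions separately.

- As $z$ is not clean, every cell that is not fooled outputs $\bot$. By (3), the first part contributes at most $Mg(\eta+\|\mathrm{Many}\,\psi\|^2)$.
- The second part contributes at most $\Phi(\psi)^2$.
- By Lemma 11 and Claim 12, the third part contributes $O(K\eta^2+MK^2\delta^2)$.

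All three bounds are negligible. ∎

*Proof of Theorem 1.* Suppose there is such an algorithm with at most $Q$ queries. By Claim 7, for a uniformly random labelling $b$, it accepts $f_b$ with probability at most $1/3+o(1)$.

For fixed cells and terms, each value $f_b(z)$ depends on at most one bit of $b$. The acceptance probability is therefore a polynomial of degree at most $2Q<2k$ in these bits [7]. Any fewer than $2k$ values of a uniformly random $b\in\mathcal P$ are independent and uniform. So the average acceptance probability does not change if $b$ is drawn from $\mathcal P$ instead.

Now replace $f_b$ by $h_b$. By the hybrid argument [11], the final states differ in norm by at most $2\sum_j\|D\psi_j\|$. Here $D$ is the event $h_b(z)\ne f_b(z)$, and $\psi_j$ is the state before the $j$th query to $f_b$. The norms include the average over all random choices.

The state $\psi_j$ does not depend on the extra reader. By Claim 8 and Proposition 9, each $\|D\psi_j\|$ is negligible. Thus the algorithm accepts the $k$-junta $h_b$ with average probability at most $1/3+o(1)$, a contradiction. ∎

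## 5 Usefulness of Limited Independence

Under a $2k$-wise independent distribution, the inner products between $k$-juntas are the same as under the uniform one. A quantum tester can use this to compare the behaviour of $f$ on the two distributions directly. For the uniform distribution on a linear code, the comparison amounts to syndrome decoding in superposition, as in Regev's reduction [20].

*Proof of Theorem 2.* Let $\mathcal U$ be the uniform distribution. For $\mu\in\{\mathcal U,\mathcal D\}$, put

$$|f\rangle_\mu=\sum_x\sqrt{\mu_x}\,(-1)^{f(x)}|x\rangle.$$

For either $\mu$, the vectors corresponding to parities of at most $k$ variables are orthonormal. Let $W$ be a unitary that maps each of these vectors for $\mathcal U$ to its counterpart for $\mathcal D$. It does not depend on $f$. By the Fourier expansion, $W|h\rangle_{\mathcal U}=|h\rangle_{\mathcal D}$ for every $k$-junta $h$.

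One query prepares the state $(|0\rangle W|f\rangle_{\mathcal U}+|1\rangle|f\rangle_{\mathcal D})/\sqrt2$. After a Hadamard gate, its first qubit is $1$ with probability

$$\zeta=\tfrac14\big\|W|f\rangle_{\mathcal U}-|f\rangle_{\mathcal D}\big\|^2.$$

Amplitude amplification [13] with $O(1/\sqrt\varepsilon)$ queries produces this outcome with probability at least $2/3$ if $\zeta\ge\varepsilon/4$, and never if $\zeta=0$. We reject if the outcome occurs. Otherwise, we return the answer of the uniform tester of [1] with distance parameter $\varepsilon/4$, which makes $O(\sqrt{k/\varepsilon}\log k)$ queries.

A $k$-junta has $\zeta=0$, so it is accepted with probability at least $2/3$. Now let $f$ be $\varepsilon$-far from all $k$-juntas with respect to $\mathcal D$. If it is $\varepsilon/4$-far from them with respect to $\mathcal U$, the uniform tester rejects with probability at least $2/3$. Otherwise, some $k$-junta $h$ satisfies

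$$\big\||f\rangle_{\mathcal U}-|h\rangle_{\mathcal U}\big\|\le\sqrt\varepsilon,\qquad\big\||f\rangle_{\mathcal D}-|h\rangle_{\mathcal D}\big\|\ge2\sqrt\varepsilon.$$

The triangle inequality gives $\zeta\ge\varepsilon/4$. ∎

Using the tester of [5] in place of [1] removes the factor $\log k$. On the other hand, much weaker independence does not suffice.

**Corollary 14.** *Let $\tau\ge1$ be an integer, and suppose $k'=\lfloor k/(\tau+1)\rfloor$ is sufficiently large. There is an explicit $\tau$-wise independent distribution, on $2^{k^{O(\log k)}}$ variables, with respect to which testing $k$-juntas at distance $1/3$ requires at least $(k')^{2/3}/\log^{11}k'$ quantum queries.*

*Proof.* Apply Theorem 1 with junta size $k'$ and $\ell=k$. Replace each bit of $x\sim\mathcal D$ by $\tau+1$ uniformly random bits with that parity. The new distribution is $\tau$-wise independent. Compose $f$ with these parities. This turns a $k'$-junta into a $k$-junta, and a query to the new function costs one query to $f$.

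The first $\tau$ bits of all the groups are jointly independent of $x$. Fixing them turns any $k$-junta in the new variables into a $k$-junta in $x$. Hence a function that is $1/3$-far from all $k$-juntas remains so. ∎

For $\tau\le k^{1/4-\gamma}$, this bound is $\tilde\Omega(k^{1/2+2\gamma/3})$.

## 6 Discussion

At distance $1/3$, the worst-case quantum complexity of junta testing over known distributions lies between $\tilde\Omega(k^{2/3})$ and the $O(k)$ of [10]. We have not determined the exponent. In our proof, $2/3$ comes from Lemma 10 alone: about $Q$ terms may hold simultaneously, and their disjunction has approximate degree about $\sqrt Q$. The rest of the argument tolerates nearly linear cell degree.

Two other questions remain. The first is whether a known distribution on $\mathrm{poly}(k)$ variables can be polynomially harder than the uniform one. The second is how much independence guarantees a tester with $\tilde O(\sqrt k)$ queries. Our results place the answer between $k^{1/4-o(1)}$ and $2k$.
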